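# Optimal Join Synopses from Degree Sequences and their $\ell_p$-Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Statistics on degree sequences, such as their $\ell_p$-norms, bound the size of a join from above. We ask how much more must be stored about each table in order to estimate the join accurately, or to sample from it, whenever it has at least $T$ tuples. Tables are summarized separately, before the query's filters are known.

For every fixed self-join-free query, and all upper-bound statistics on single-column degree sequences, we express the optimal number of bits as an optimization over polymatroids. The expression is exact up to polylogarithmic factors in the size and in $T$. It is exact for *sampling* rows, including their non-join attributes, under both set and bag semantics. It is exact for *counting* under bag semantics. One hash-based synopsis attains it without knowing the statistics, and the lower bounds hold against arbitrary encodings. Under set semantics, we show that counting can be polynomially cheaper than sampling.

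## 1 Introduction

A cardinality estimator works from summaries that were computed for each table before the query arrived. Abo Khamis, Nakos, Olteanu and Suciu [1] showed that $\ell_p$-norms of degree sequences make good summaries. They give an upper bound for every join, and the bound is attained when each sequence concerns a single column. Later work made the bound and the matching join algorithm faster [3, 15].

On a given database the bound may still be far from the truth, especially after filters are applied. Samples and sketches [5, 8, 21] give accurate estimates, at the price of more space. It is natural to expect that statistics which rule out large outputs also reduce this price. We determine by how much. The answer is governed by the same objects as the size bound: polymatroids give the upper bound, and normal databases give the lower bound.

### 1.1 A Motivating Example

Consider the triangle query $R(X,Y)\wedge S(Y,Z)\wedge U(Z,X)$. We want its size, after filters, to within a constant factor whenever that size is at least $T$. Let $\sqrt N\le T\le N/C$ for a large constant $C$.

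If we know only that each table has at most $N$ tuples, then $\Omega(N)$ bits are necessary. Suppose that all six degree sequences also satisfy $\|\deg\|_2^2\le N$. Then [1] bounds the output by $N$, and our results show that the optimal synopsis size is
$$\max\left(\frac{N^2}{T^2},\ \frac{N}{T^{2/3}}\right)\tag{1}$$
up to polylogarithmic factors. At the top of the range, six norms reduce the space from $N$ to $N^{1/3}$.

### 1.2 Problem Definition

Fix a query $Q(\mathbf X)=\bigwedge_{j\in[m]}R_j(\mathbf Y_j)$ with $n$ variables and distinct relation symbols. Constants may depend on $Q$, and logarithms are in base 2. For $\alpha\in\mathbb R^{\mathbf X}$, write $\alpha(S)=\sum_{v\in S}\alpha_v$.

Let $N=2^L$ for an integer $L\ge2$. Each $R_j$ is a set of at most $N$ tuples, over a domain of size between $N$ and $N^{O(1)}$. Each tuple carries a *payload* of $3L$ bits, representing the attributes that the join ignores. A *row* is a tuple with its payload. A *filter* is any predicate on the rows of one table. We write $J$ for the join of the filtered tables.

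**Statistics.** A *column* is a pair $(j,v)$ with $v\in\mathbf Y_j$. Its *degree sequence* lists the frequencies of its values in decreasing order. A set of statistics $\Sigma$ either leaves a column *free*, or gives it a family of allowed degree sequences. Such a family is closed under decreasing and deleting entries, and each of its sequences sums to at most $N$. Every atom has at least one column that is not free. We write $\mathbf D\models\Sigma$ if the database $\mathbf D$ obeys these constraints.

This covers upper bounds on cardinalities, on distinct counts, on $\ell_p$-norms for $p\in(0,\infty]$, and on entire degree sequences [7].

We speak of *bag semantics* if each atom $j$ has a variable $Z_j$ that occurs in no other atom and whose column is free. This variable distinguishes duplicates.

**Schemes.** A scheme maps each table to a bit string, its *synopsis*, using only that table and a shared random string. The estimator sees the synopses, the random string and the filters. The database and the filters are chosen independently of the random string. Running time is unrestricted.

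**Problem 1.** Given $Q$, $\Sigma$ and $T\ge 1$, find the smallest synopsis size that allows estimating $|J|$, or sampling from $J$, for all $\mathbf D\models\Sigma$ and all filters with $|J|\ge T$.

### 1.3 Main Results

Call a pair of reals $r,\delta\ge0$ *admissible* for a column if the sequence with $2^{\lfloor r\rfloor}$ entries, all equal to $2^{\lfloor\delta\rfloor}$, is allowed. For a free column, the only admissible pair is $(L,L)$.

A *profile* consists of a polymatroid $h$ on $\mathbf X$ and an admissible pair $(r_{jv},\delta_{jv})$ for each column, such that
$$h(v)\le r_{jv},\qquad h(\mathbf Y_j\mid v)\le\delta_{jv}.\tag{2}$$
Here $h$ describes the output, and the pairs describe the tables in which it is hidden. Define
$$g_j=\min\Big(\sum_{v\in \mathbf Y_j}r_{jv},\ \min_{v\in\mathbf Y_j}(r_{jv}+\delta_{jv})\Big),$$
$$P(h)=\{\alpha\ge0:\ \alpha(S)\le h(S)\text{ for all }S\subseteq\mathbf X\},$$
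$$\mathrm{cost}=\min_{\alpha\in P(h)}\ \max_{j}\ \big(g_j-\alpha(\mathbf Y_j)\big).\tag{3}$$
To interpret the cost, sample the values of each variable $v$ at rate $2^{-\alpha_v}$. The condition $\alpha\in P(h)$ lets some output tuple survive. Table $j$ has about $2^{g_j}$ rows and retains $2^{g_j-\alpha(\mathbf Y_j)}$ of them. The cost is nonnegative because $h(\mathbf Y_j)\le g_j$.

Let $\text{Log-Syn}(\Sigma,t)$ be the supremum of the cost over all profiles with $h(\mathbf X)\ge t$. It is $0$ if there is no such profile.

**Contribution 1: One Synopsis for All Statistics.**

**Theorem 1.1.** *For all $\varepsilon\in(0,\frac12)$ and $\sigma\ge0$, there are a number $\Delta_0=O(\log(L/\varepsilon))$ and a scheme of expected size $2^\sigma(L/\varepsilon)^{O(1)}$ bits per table, with the following property. Let $\Sigma$ and $T\ge1$ satisfy $\text{Log-Syn}(\Sigma,\log T-\Delta_0)\le\sigma$. Then, for all $\mathbf D\models\Sigma$ and all filters:*

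1. *The estimate of $|J|$ has expected absolute error at most $\varepsilon\max(|J|,T)$.*
2. *If $|J|\ge T$, the estimator returns a sample, with its payloads, whose law is within total variation distance $2\varepsilon$ of the uniform law on $J$.*

The scheme depends on neither $\Sigma$ nor $T$. By Markov's inequality, the expected size can be made a worst-case size at the price of a small failure probability.

**Contribution 2: Matching Lower Bounds.**

**Theorem 1.2.** *There is a constant $C$ such that the following holds for $N\ge C$. Assume that some profile of $\Sigma$ has $h(\mathbf X)\ge\log T+C$. Suppose a scheme with $s$ bits per table performs one of these tasks with probability at least $2/3$, for all $\mathbf D\models\Sigma$ and all filters:*

- *(a) it returns some tuple of $J$, with its payloads, whenever $|J|\ge T$;*
- *(b) under bag semantics, it distinguishes $J=\emptyset$ from $|J|\ge T$.*

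*Then $s\ge 2^{\text{Log-Syn}(\Sigma,\ \log T+C)}/C$.*

**Contribution 3: Computing the Optimal Size.** For $\ell_p$-statistics, the optimal size is given by finitely many linear programs. They are feasible exactly when $T$ is at most the polymatroid bound of [1], and the polylogarithmic slack in $T$ disappears (Theorem 5.1).

**Contribution 4: Counting Can Be Cheaper than Sampling.** Bag semantics cannot be dropped from Theorem 1.2(b).

**Theorem 1.3.** *There is an acyclic query with $\ell_1$- and $\ell_\infty$-statistics, parameterized by a power of two $K$, whose largest output has $K^2$ tuples and for which the following hold. For every fixed $\varepsilon>0$, synopses of $O(\sqrt K\log K)$ bits give $|J|\pm\varepsilon K^2$ with probability $2/3$. For a constant $C'$, task (a) with $T=K^2/C'$ requires $\Omega(K^{2/3})$ bits.*

We do not determine the cost of counting under set semantics in general. We also do not treat degrees conditioned on several columns.

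**Closely related work.** The difficulty of sampling a join from samples of its tables was pointed out in [6]. For two tables, space and variance lower bounds appear in [5, 14]. Liu and Wang [18] prove worst-case lower bounds for more tables in terms of their sizes.

Kallaugher and Price [17] count triangles given bounds on how the triangles overlap. Their general lower bound concerns a restricted class of sampling algorithms. The closest result is that of Kallaugher, Kapralov and Price [16]. For graph patterns in inputs of constant degree, they show that linear sketches need about $N/T^{1/\tau}$ space, where $\tau$ is the fractional vertex cover number. Their bounds do not match for all hypergraphs. We allow all arities and all degree sequences, but our lower bounds use filters and payloads, which theirs do not need. The samplers of [22] solve a different problem, since they access an index of the whole input.

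Several of our ingredients are known:

- Hashing join values comes from [21], and making the rate depend on the degree from [9].
- Sampling at many unequal rates appears in [17, 19].
- Normal polymatroids and normal databases come from [1, 2].
- Replacing a message by a few revealed coordinates is the technique of [12, 13, 20].
- Parity instances for counting are used in [16].

The two main new steps are a local rule that assigns each output tuple to exactly one vector of sampling rates (Section 4), and an argument that extracts such a vector from an arbitrary scheme (Lemma 6.3).

## 2 Applications

### 2.1 Optimality for Every Degree Sequence

For a database $\mathbf D$, let $\Sigma_{\mathbf D}$ allow exactly the degree sequences dominated by those of $\mathbf D$. Under bag semantics, leave the columns $Z_j$ free. Theorems 1.1 and 1.2 immediately give:

**Corollary 2.1.** *Suppose some scheme with $s\ge1$ bits performs task (a) or (b) for $\Sigma_{\mathbf D}$ and threshold $T$. Then the scheme of Theorem 1.1, with expected size $s\,(L/\varepsilon)^{O(1)}$, meets both of its guarantees on $\mathbf D$ with threshold $T\,(L/\varepsilon)^{O(1)}$.*

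Thus, for these tasks, designing a scheme with full knowledge of all degree sequences saves only polylogarithmic factors.

### 2.2 Explicit Sizes

The examples use the linear form of the statistics from Section 5. Their worst-case polymatroids are supported on chains of connected sets, so the lower bounds also hold for counting under set semantics (Remark 6.5). We measure $h$, $r$, $\delta$, $g$ and $t=\log T$ in units of $L$.

**Example 2.2.** We derive (1). The statistics say $r+2\delta\le1$. Hence $g_R\le1-h(Y|X)$, $g_U\le 1-h(Z|X)$ and $h(X)+2h(Z|X)\le1$. Also $h(X)+h(Y|X)+h(Z|X)\ge t$.

By the minimax theorem, (3) is the maximum, over probability vectors $x$ on the atoms, of
$$\sum_j x_jg_j-\max_{\alpha\in P(h)}\sum_j x_j\alpha(\mathbf Y_j).$$
By the greedy algorithm for polymatroids, this expression is linear in $x$ once the order of the three weights is fixed. So it suffices to take $x$ uniform on one, two or three atoms. Up to symmetry, the resulting values are
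$$g_R-h(XY)\le2-2t,$$
$$\tfrac12\big(g_R+g_U-h(X)-h(XYZ)\big)\le1-t,$$
$$\tfrac13(g_R+g_S+g_U)-\tfrac23h(XYZ)\le1-\tfrac23t.$$
In the notation of Section 3, the third bound is attained by $h=t\,h^{XYZ}$, with all pairs equal to $(1,0)$. For $\frac12\le t\le1$, the first is attained by $h=(2t-1)h^{XYZ}+(1-t)h^Z$. Here the columns $(S,Y)$ and $(U,X)$ get the pair $(2t-1,1-t)$, and the others get $(1,0)$.

With cardinalities alone, $h=t\,h^Z$ is feasible and has cost $1$.

**Example 2.3.** Let $Q$ be connected, with all tables of size at most $N$ and all degrees at most 1. Then every feasible $h$ is a multiple of $h^{\mathbf X}$, and the largest cost is $1-t/\tau$. So, in our model, the size $N/T^{1/\tau}$ of [16] is optimal for every connected hypergraph.

## 3 Background on Information Theory

A *polymatroid* is a monotone submodular function $h:2^{\mathbf X}\to\mathbb R_+$ with $h(\emptyset)=0$. We write $h(V|U)=h(U\cup V)-h(U)$. The entropies of the marginals of any distribution form a polymatroid.

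For $W\ne\emptyset$, the *step function* $h^W$ has $h^W(S)=1$ if $S\cap W\neq\emptyset$, and $h^W(S)=0$ otherwise. A nonnegative combination of step functions is called *normal*.

**Lemma 3.1** ([2]). *For every polymatroid $h$ there is a normal $h'\le h$ that agrees with $h$ on all singletons and on $\mathbf X$.*

*Proof.* Order the variables as $v_1,\dots,v_n$, and let $X_i=\{v_1,\dots,v_i\}$. Put
$$I_i(S)=h(S|X_{i-1})-h(S|X_i)=h(v_i|X_{i-1})-h(v_i|S\cup X_{i-1}).$$
This is nonnegative and monotone in $S$, and $\sum_iI_i(S)=h(S)$.

Let $h'(S)=\sum_i\max_{v\in S}I_i(v)$. Then $h'\le h$, with equality on singletons, and $h'(\mathbf X)\ge\sum_iI_i(v_i)=h(\mathbf X)$. Each summand is a nonnegative combination of the step functions of the level sets of $v\mapsto I_i(v)$. ∎

**Theorem 3.2** (Frank [10]). *Let $f$ be supermodular and $h$ submodular, with $f\le h$ and $f(\emptyset)=h(\emptyset)=0$. Then some $\alpha\in\mathbb R^{\mathbf X}$ satisfies $f(S)\le\alpha(S)\le h(S)$ for all $S$.*

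We also use the following fact. If $f$ is monotone and supermodular, then so is $\max(f-c,0)$. Indeed, the increment from $f(S')$ to $f(S\cup S')$ starts no lower, and is no shorter, than the increment from $f(S\cap S')$ to $f(S)$. A convex nondecreasing map preserves this comparison.

## 4 Proof of Theorem 1.1

Different parts of the output need different sampling rates. The right rates for a tuple depend on how it overlaps other output tuples, most of which the estimator never sees. We show that a good choice can be recognized by comparing it only with nearby choices.

**Lemma 4.1.** *There are $w\in\mathbb R^{\mathbf X}$ with $\|w\|_1\le1$ and $c>0$, depending only on $n$, with the following property. Let $\varphi(\alpha)=\max_{S\subseteq\mathbf X}(u_S+\alpha(S))$ for arbitrary reals $u_S$. Let $A$ be a nonempty polytope defined by upper and lower bounds on sums $\alpha(S)$. If $\alpha^*$ minimizes $\Phi(\alpha)=\varphi(\alpha)+w\cdot\alpha$ on $A$, then it also minimizes $\varphi$ on $A$, and*
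$$\Phi(\alpha)\ge\Phi(\alpha^*)+c\|\alpha-\alpha^*\|_\infty\quad\text{for all }\alpha\in A.$$

*Proof.* The hyperplanes $z(S)=z(S')$, for $S\neq S'$, divide $\mathbb R^{\mathbf X}$ into finitely many pointed cones. Choose an integer generator for each extreme ray. Choose $w$ with $\|w\|_1\le1$ and $0<|w\cdot z|<\frac12$ for every generator $z$. Let $c=\min_z|w\cdot z|/\|z\|_\infty$.

The feasible directions at $\alpha^*$ form a union of faces of this arrangement. The directional derivative $\varphi'(z)$ at $\alpha^*$ is the maximum of $z(S)$ over the sets $S$ attaining $\varphi(\alpha^*)$. It is therefore linear on each face.

For a feasible generator $z$, the number $\varphi'(z)$ is an integer and $\varphi'(z)+w\cdot z\ge0$. It follows that $\varphi'(z)\ge0$ and $\varphi'(z)+w\cdot z\ge c\|z\|_\infty$. Both inequalities extend to all feasible directions, by linearity and the triangle inequality. Convexity finishes the proof. ∎

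We fix the parameters
$$\Gamma=(mL+2)^{mn+2^n},\qquad \Delta_0=\log\frac{4\Gamma^2}{\varepsilon},\qquad\Delta=\Delta_0+n+1,$$
$$\rho=\frac{2(2\Delta+n+1)}c+2,\qquad k=\left\lceil\frac{4\Gamma^4\,2^{n+1+n\rho}}{\varepsilon^2}\right\rceil.$$
Both $2^\rho$ and $k$ are $(L/\varepsilon)^{O(1)}$.

### 4.1 The Synopsis

For each $i\in\{0,\dots,k\}$, variable $v$ and value $a$, draw an independent *level* $\lambda_i(v,a)$ with $\Pr[\lambda_i(v,a)\ge u]=2^{-u}$ for $u=0,1,2,\dots$. Let $\lambda^*=\max_i\lambda_i$.

The *class* of a row records $\lfloor\log(\text{degree})\rfloor$ for each of its values. Let $\nu(x)$ be the number of rows in the class of row $x$. Store $x\in R_j$, together with its class and $\nu(x)$, if
$$\sum_{v\in\mathbf Y_j}\lambda^*(v,x_v)\ge\log\nu(x)-\sigma-n\rho.\tag{4}$$

Suppose the right side is $u>0$. A union bound over the ways of splitting $\lceil u\rceil$ among the columns shows that (4) has probability at most $((L+1)(k+1))^n2^{-u}$. Hence each class contributes at most $((L+1)(k+1))^n2^{\sigma+n\rho}$ rows in expectation. There are at most $(L+1)^n$ classes, which proves the size bound.

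### 4.2 Good Rates Exist

Let $M=\max(|J|,T)$. Partition $J$ into *blocks* according to the classes of the $m$ rows forming each tuple. For a block $B$ whose classes have sizes $\nu_1,\dots,\nu_m$, put
$$A=\{\alpha\in[0,L]^{\mathbf X}:\ \alpha(\mathbf Y_j)\ge\log\nu_j-\sigma\text{ for all }j\},\qquad\Lambda=A\cap\mathbb Z^{\mathbf X}.$$
The set $A$ is nonempty, rounding up maps $A$ into $\Lambda$, and $|\Lambda|+1\le\Gamma$. For $x\in B$, define
$$c_S(x)=|\{x'\in B:x'_S=x_S\}|,\qquad\varphi_x(\alpha)=\max_S\big(\log c_S(x)+\alpha(S)\big).$$

**Lemma 4.2.** *All but $\varepsilon M/(4\Gamma)$ tuples $x\in J$ satisfy $\min_A\varphi_x\le\log M+1$.*

*Proof.* Split each block into groups according to the vector $(\lfloor\log c_S(x)\rfloor)_S$. There are at most $\Gamma$ groups in total. Those smaller than $2^{-\Delta_0}M$ contain at most $\varepsilon M/(4\Gamma)$ tuples together.

Let $B'\subseteq B$ be any other group, and let $h$ be the entropy function of the uniform law on $B'$. Then $h(\mathbf X)\ge\log T-\Delta_0$.

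For each column that is not free, the block specifies a dyadic range of degrees. Let $2^{r_{jv}}$ be the number of values with degree in this range, and $2^{\delta_{jv}}$ their largest degree. These pairs are admissible, (2) holds, and $\log\nu_j\le g_j$.

This profile has cost at most $\sigma$, so some $\alpha\in P(h)$ lies in $A$. For $x\in B'$ and every $S$,
$$\alpha(S)\le h(S)\le\log|\Pi_SB'|\le\log\frac{|B|}{c_S(x)/2}.$$
Therefore $\varphi_x(\alpha)\le\log M+1$. ∎

### 4.3 Good Rates Can Be Recognized

We use the levels $\lambda_0$ to measure $\varphi_x$. For $\beta\in\Lambda$, let
$$\kappa_x(\beta)=|\{x'\in B:\ \text{for all }v,\ x'_v=x_v\text{ or }\lambda_0(v,x'_v)\ge\beta_v\}|,$$
and let $F_x(\beta)=\log\kappa_x(\beta)+\beta(\mathbf X)$. Call $x$ *regular* if $|F_x-\varphi_x|\le\Delta$ throughout $\Lambda$.

**Lemma 4.3.** *The expected number of irregular tuples is at most $\varepsilon M/(4\Gamma)$.*

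*Proof.* Fix $B$ and $\beta$. We have
$$\mathbb E\,\kappa_x(\beta)\le\sum_Sc_S(x)2^{-\beta(\mathbf X\setminus S)}\le2^{n+\varphi_x(\beta)-\beta(\mathbf X)}.$$
By Markov's inequality, $F_x(\beta)>\varphi_x(\beta)+\Delta$ with probability at most $2^{n-\Delta}$.

For the other direction we use a planting argument, as in [4]. Fix $S$, and consider the $b$ tuples of $B$ with one given projection on $S$. Call such a tuple $x$ *present* if $\lambda_0(v,x_v)\ge\beta_v$ for all $v\notin S$. This has probability $q=2^{-\beta(\mathbf X\setminus S)}$.

Let $E_x$ be the event $\kappa_x(\beta)<2^{-\Delta}bq$. It does not involve the levels of the values of $x$, so it is independent of $x$ being present. Moreover, $\kappa_x(\beta)$ counts every present tuple. Hence fewer than $2^{-\Delta}bq$ tuples $x$ can both be present and satisfy $E_x$. Taking expectations gives $\sum_x\Pr[E_x]\le2^{-\Delta}b$.

If $F_x(\beta)<\varphi_x(\beta)-\Delta$, then $E_x$ occurs for some $S$. Summing both tails over projections, $S$, $\beta$ and blocks gives at most $\Gamma2^{n+1-\Delta}|J|\le\varepsilon M/(4\Gamma)$. ∎

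Call $\alpha\in\Lambda$ a *home* of $x$ if it minimizes $F_x(\beta)+w\cdot\beta$ among all $\beta\in\Lambda$ with $\|\beta-\alpha\|_\infty\le\rho$. Ties are broken by a fixed total order on $\Lambda$.

**Lemma 4.4.** *A regular tuple $x$ has exactly one home $\alpha$, and $\varphi_x(\alpha)\le\min_A\varphi_x+n\rho$.*

*Proof.* The global minimizer over $\Lambda$ is a home. Let $\alpha$ be any home, and take $\Phi$ and $\alpha^*$ from Lemma 4.1 applied to $\varphi_x$.

Move from $\alpha$ towards $\alpha^*$ by the distance $\theta=\min(\|\alpha-\alpha^*\|_\infty,\rho-1)$, and round up to a point $\beta\in\Lambda$. By convexity, the move lowers $\Phi$ by at least $c\theta$. The rounding raises it by at most $n+1$.

Since $\alpha$ is a home and $x$ is regular, $\Phi(\alpha)\le\Phi(\beta)+2\Delta$. Thus $c\theta\le2\Delta+n+1$, which gives $\theta<\rho/2\le\rho-1$. Hence $\|\alpha-\alpha^*\|_\infty<\rho/2$.

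This proves the bound on $\varphi_x(\alpha)$. It also places any two homes within distance $\rho$ of each other, so they coincide. ∎

### 4.4 The Estimator

Give each $x\in J$ the weight
$$\omega(x)=\frac1k\sum_{i=1}^k\ \sum_{\alpha\text{ a home of }x}2^{\alpha(\mathbf X)}\,\mathbf 1\big[\lambda_i(v,x_v)\ge\alpha_v\text{ for all }v\big].$$

**The weights can be computed.** Suppose the indicator is 1 for some $i$ and some $\alpha\in\Lambda$. Let $x'$ be counted by $\kappa_x(\beta)$, where $\|\beta-\alpha\|_\infty\le\rho$. Then $\lambda^*(v,x'_v)\ge\alpha_v-\rho$ for every $v$. So every row of $x'$ satisfies (4), and in particular so does every row of $x$. By joining and filtering the stored rows, the estimator finds $x$, computes these counts exactly, and decides whether $\alpha$ is a home.

**The weights are accurate.** We claim that every fixed $J'\subseteq J$ satisfies
$$\mathbb E\,\big|\omega(J')-|J'|\big|\le\varepsilon M,\qquad\text{where }\omega(J')=\sum_{x\in J'}\omega(x).\tag{5}$$
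Condition on $\lambda_0$. Call $x$ *good* if it is regular and satisfies the bound of Lemma 4.2. Every $x$ has $\mathbb E\,\omega(x)+1\le\Gamma$. So, averaged over $\lambda_0$, the tuples that are not good contribute at most $\varepsilon M/2$ to (5).

A good tuple has $\mathbb E\,\omega(x)=1$. Fix a block, a point $\alpha$ and an index $i$. Let $Y$ be the sum of the terms $2^{\alpha(\mathbf X)}\mathbf 1[\cdots]$ over the good tuples of $J'$ in this block whose home is $\alpha$. Two tuples that agree exactly on $S$ contribute $2^{\alpha(S)}$ to $\mathbb EY^2$. Therefore
$$\mathbb EY^2\le\sum_x\sum_Sc_S(x)2^{\alpha(S)}\le2^{n+1+n\rho}M^2.$$
The average of $Y$ over $i=1,\dots,k$ thus has standard deviation at most $\varepsilon M/(2\Gamma^2)$. There are at most $\Gamma^2$ choices of block and $\alpha$, so (5) follows.

Taking $J'=J$ proves part 1. For part 2 we have $M=|J|$. Return $x$ with probability $\omega(x)/\omega(J)$, and fail if $\omega(J)=0$. Reading $0/0$ as $0$,
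$$\left|\frac{\omega(J')}{\omega(J)}-\frac{|J'|}M\right|\le\frac{|\omega(J)-M|}M+\frac{\big|\omega(J')-|J'|\big|}M.$$
By (5), the right side has expectation at most $2\varepsilon$ for every $J'$. ∎

## 5 Computing the Bound

Suppose $\Sigma$ consists of finitely many bounds $\|\deg\|_p\le2^b$, including the $\ell_1$-bound $N$ on every column that is not free. In this section, constants may also depend on the values $p$.

Replace admissibility on these columns by the linear conditions
$$r,\delta\ge0,\qquad r/p+\delta\le b.\tag{6}$$
Let $\text{Lin-Syn}(\mathbf b,t)$ be the largest cost subject to (2), (6) and $h(\mathbf X)\ge t$.

Eliminating $r$ and $\delta$ leaves $h(v)/p+h(\mathbf Y_j|v)\le b$, which is the constraint of [1]. So the problem is feasible exactly when $2^t$ is at most their polymatroid bound, which we denote by $\text{U-Bound}$.

**Theorem 5.1.** *The value $\text{Lin-Syn}$ is the largest optimum among finitely many linear programs, whose number depends only on $Q$. For $1\le T\le \text{U-Bound}/2^C$, the optimal size for each task of Theorem 1.2 is $2^{\text{Lin-Syn}(\mathbf b,\log T)}$, up to a factor $L^{O(1)}$.*

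*Proof.* By linear programming duality, the cost is the maximum of $\sum_jx_jg_j-\sum_S\mu_Sh(S)$ subject to
$$x,\mu\ge0,\qquad\sum_jx_j=1,\qquad\sum_{S\ni v}\mu_S\ge\sum_{j:\,v\in\mathbf Y_j}x_j\quad\text{for all }v.$$
This polyhedron depends only on $Q$. For each of its vertices, maximizing over $(h,r,\delta,g)$ is a linear program.

All these programs have the same constraints, and $(\mathbf b,t)$ occurs only on the right-hand sides. Their values, and hence $\text{Lin-Syn}$, are therefore Lipschitz on the common feasible domain. Removing the floors from admissibility gives, on this domain,
$$\text{Lin-Syn}(\mathbf b,t)\le\text{Log-Syn}(\Sigma,t)\le\text{Lin-Syn}(\mathbf b+O(1),t).$$
Now apply Theorem 1.2, and Theorem 1.1 with a small constant $\varepsilon$. Their shifts in $t$ change the value by $O(\log L)$. ∎

## 6 Proof of Theorem 1.2

Fix a profile with $h(\mathbf X)\ge\log T+C$ whose cost $\sigma_0$ is within 1 of the supremum. We hide a normal database inside larger tables. We then show that a synopsis in effect reveals few rows, and that these rows are unlikely to form an output tuple.

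### 6.1 The Hard Database

We need three definitions.

- A set of variables is *connected* if it induces a connected graph, where two variables are adjacent when they share an atom.
- Under bag semantics, a set $S$ is *closed* if $Z_j\in S$ implies $\mathbf Y_j\subseteq S$. Otherwise every set counts as closed.
- A multiset $\mathcal I$ of sets of variables is *tree-like* if it can be arranged as a rooted forest in which, for each $j$, the members meeting $\mathbf Y_j$ form a path starting at a root. The path may be empty.

**Lemma 6.1.** *There is a multiset $\mathcal I$ of nonempty connected sets such that $h^\circ=\sum_{W\in\mathcal I}h^W$ satisfies:*

1. *$|\mathcal I|\ge h(\mathbf X)-2^n$;*
2. *$h^\circ(v)\le\lfloor r_{jv}\rfloor$ and $h^\circ(\mathbf Y_j|v)\le\lfloor\delta_{jv}\rfloor$ for every column;*
3. *$h^\circ(S)\le h(S)$ for every closed $S$.*

*Under bag semantics, $\mathcal I$ can also be chosen tree-like.*

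*Proof.* Apply Lemma 3.1 and round the coefficients down. This gives properties 1–3.

Next replace each disconnected member $W$ by one of its components $W'$. An atom that meets $W'$ has the same intersection with $W$ and with $W'$. So properties 1–3 are preserved.

Now assume bag semantics, and call the variables other than the $Z_j$ *ordinary*. Delete the $Z_j$ from every member that contains an ordinary variable. The remaining members are singletons $\{Z_j\}$. Repeat the following steps on the ordinary members, as long as one applies:

- Replace a disconnected member by one of its components.
- If incomparable members $W_1,W_2$ intersect, replace them by $W_1\cup W_2$ and $W_1\cap W_2$.
- If disjoint members $W_1,W_2$ both meet $\mathbf Y_j$, replace them by $W_1\cup W_2$ and $\{Z_j\}$.

No step changes $|\mathcal I|$. The last two preserve $h^\circ(v)$ for ordinary $v$, and do not increase $h^\circ(S)$ for closed $S$. For the third step, this holds because a closed set containing $Z_j$ meets both $W_1$ and $W_2$.

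Since every $\mathbf Y_j$ is closed, property 2 is preserved on ordinary columns. On the column of $Z_j$ it follows from $h^\circ(\mathbf Y_j)\le L$.

Summing over ordinary members, the first step decreases $\sum|W|$. The other two preserve this sum and increase $\sum|W|^2$. So the process stops.

At that point, the ordinary members meeting any one atom form a chain. Arrange the ordinary members by inclusion, with supersets as ancestors and with equal sets in any fixed order. Attach the copies of $\{Z_j\}$ as a path below the chain of atom $j$. This forest shows that $\mathcal I$ is tree-like. ∎

**The hidden database.** Let $G=\mathbb F_2^{\mathcal I}$. For $a\in G$, let $a_v$ consist of the coordinates $W$ with $v\in W$, padded with zeros to a vector in $\mathbb F_2^L$. Put
$$H_j=\{(a_v)_{v\in\mathbf Y_j}:a\in G\}.$$
In any tuple of the join of the $H_j$, adjacent variables agree on their common coordinates. Since every $W$ is connected, the join is exactly $\{(a_v)_{v\in\mathbf X}:a\in G\}$. It has $|G|\ge2^{m+1}T$ tuples when $C$ is large.

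**The tables.** Let $V_{jv}\subseteq\mathbb F_2^L$ be the span of the first $\lfloor r_{jv}\rfloor$ coordinates. Define $\hat g_j$ as $g_j$, but with every $r$ and $\delta$ rounded down. Then $\hat g_j\ge g_j-n-1$ and $\hat g_j\ge\dim H_j$.

Extend $H_j$ to a subspace $\hat H_j\subseteq\prod_vV_{jv}$ of dimension $\hat g_j$, one vector at a time. Whenever the current projection on $v$ is a proper subspace of $V_{jv}$, choose the $v$-component of the new vector outside it. If all projections are full, add any new vector.

Column $v$ of $\hat H_j$ then has at most $2^{\lfloor r_{jv}\rfloor}$ values. They all have the same degree, whose logarithm is
$$\max\big(h^\circ(\mathbf Y_j|v),\ \hat g_j-\lfloor r_{jv}\rfloor\big)\le\lfloor\delta_{jv}\rfloor.$$

Draw independent uniform permutations $\psi_v$ of $\mathbb F_2^L$. Let $R_j=\psi(\hat H_j)$, where $\psi$ acts column by column. Draw an independent uniform payload $y_j(x)$ for every possible tuple $x$ of atom $j$. The resulting database always satisfies $\Sigma$.

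### 6.2 A Synopsis Reveals Few Rows

The next lemma is the density-restoring partition of [12, 13]. Write $\ell=3L$ for the payload length.

**Lemma 6.2.** *Let $R$ be a finite set, let $y$ be uniform on $(\mathbb F_2^\ell)^R$, and consider an $s$-bit function of $y$. Its fibers can be split into parts, each labelled by a set $K\subseteq R$, such that $\mathbb E|K|\le2(s+2)/\ell$ and the following holds on each part. The restriction $y_K$ is constant, and for every $I\subseteq R\setminus K$, each value of $y_I$ has probability at most $2^{-\ell|I|/2}$.*

*Proof.* Let $\mathcal Y'$ be what remains of a fiber $\mathcal Y$. Choose a maximal $K$ for which some value of $y_K$ has probability at least $2^{-\ell|K|/2}$ in $\mathcal Y'$. The empty set qualifies. Split off the vectors with this value, and repeat. Maximality gives the stated property of the part.

The part has at least $|\mathcal Y'|2^{-\ell|K|/2}$ and at most $2^{\ell(|R|-|K|)}$ elements. Hence
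$$\frac{\ell|K|}2\le\log\frac{2^{\ell|R|}}{|\mathcal Y|}+\log\frac{|\mathcal Y|}{|\mathcal Y'|}.$$
The first term has expectation at most $s$. The second has expectation at most $\int_0^1\log(1/u)\,du<2$. ∎

Apply the lemma to the synopsis of table $j$, separately for each tuple set $R_j$ and each random string. This gives a set $K_j\subseteq R_j$ of *revealed* rows. It depends only on that table and on the random string.

Let $\mathcal H$ be the event that some $a\in G$ has all $m$ of its rows $(\psi_v(a_v))_{v\in\mathbf Y_j}$ revealed.

### 6.3 Every Scheme Implies Sampling Rates

**Lemma 6.3.** *If $\Pr[\mathcal H]\ge\gamma$, then $2(s+2)/\ell\ge\gamma\,2^{\sigma_0-n-1}$.*

*Proof.* Fix a random string for which $\Pr[\mathcal H]\ge\gamma$. Let $\mu$ be the uniform law of $(\psi,y)$. For $a\in G$, define $\psi^a_v(z)=\psi_v(z+a_v)$. For each fixed $a$, this shift preserves $\mu$ and leaves every table unchanged.

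Let $E_j$ be the event that the row $(\psi_v(0))_{v\in\mathbf Y_j}$ is revealed. It depends only on $y$ and $(\psi_v)_{v\in\mathbf Y_j}$. Shifts by elements of $\hat H_j$ preserve $\mu$ and table $j$, so
$$\mu(E_j)=2^{-\hat g_j}\,\mathbb E|K_j|.$$

Condition on $\mathcal H$, let $a$ be its first witness, and let $\nu$ be the law of $(\psi^a,y)$. Let $f(S)$ be the Kullback–Leibler divergence of $\nu$ from $\mu$ on the coordinates $((\psi_v)_{v\in S},y)$. This function has three properties.

- **Upper bound.** The shift acts on these coordinates through $(a_v)_{v\in S}$, which takes $2^{h^\circ(S)}$ values. A union bound gives $\nu(E)\le\gamma^{-1}2^{h^\circ(S)}\mu(E)$ for every event $E$ on these coordinates. Hence $f(S)\le h^\circ(S)+\log(1/\gamma)$.

- **Lower bound.** Since $\nu(E_j)=1$, we have $f(\mathbf Y_j)\ge\log(1/\mu(E_j))=\hat g_j-\log\mathbb E|K_j|$.

- **Supermodularity.** We have $f(S)=f(\emptyset)+|S|\log(N!)-H_\nu((\psi_v)_{v\in S}\mid y)$. So $f$ is monotone and supermodular.

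Let $S^\circ$ be the largest closed subset of $S$. Then $(S\cap S')^\circ=S^\circ\cap S'^\circ$ and $(S\cup S')^\circ\supseteq S^\circ\cup S'^\circ$. It follows that
$$f'(S)=\max\big(f(S^\circ)-\log(1/\gamma),\ 0\big)$$
is supermodular. By Lemma 6.1(3), $0\le f'\le h$.

Theorem 3.2 now gives $\alpha\in P(h)$ with $\alpha(\mathbf Y_j)\ge f'(\mathbf Y_j)$ for all $j$. By (3), some $j$ has $g_j-\alpha(\mathbf Y_j)\ge\sigma_0$. For this $j$,
$$\log\mathbb E|K_j|\ge\hat g_j-\alpha(\mathbf Y_j)-\log(1/\gamma)\ge\sigma_0-n-1-\log(1/\gamma).$$
Lemma 6.2 completes the proof. ∎

It remains to show that each task forces $\Pr[\mathcal H]=\Omega(1)$.

### 6.4 Sampling

Let filter $j$ keep the rows of $\psi(H_j)$. Then $|J|=|G|\ge T$.

Condition on $\psi$, the random string and the parts from Lemma 6.2. The estimator's answer is now fixed. If $\mathcal H$ fails, every tuple of $J$ contains an unrevealed row. The answer has that row's payload right with probability at most $2^{-\ell/2}$.

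Thus $\Pr[\mathcal H]\ge\frac23-2^{-\ell/2}\ge\frac12$. This proves Theorem 1.2(a).

### 6.5 Counting

Assume that $\mathcal I$ is tree-like. Let $\mathcal I_j$ be the path of atom $j$, and identify $\psi(H_j)$ with $\mathbb F_2^{\mathcal I_j}$. For $b\in\mathbb F_2$, let $\mathcal C_b$ be the set of families of functions $z_j:\mathbb F_2^{\mathcal I_j}\to\mathbb F_2$ with
$$\sum_jz_j(a|_{\mathcal I_j})=b\quad\text{for all }a\in G.$$
Then $\mathcal C_0$ is a linear space and $\mathcal C_1$ is a coset of it.

**Lemma 6.4.** *Let $K'_j\subseteq\mathbb F_2^{\mathcal I_j}$, and suppose that no $a$ has $a|_{\mathcal I_j}\in K'_j$ for all $j$. Then some $z\in\mathcal C_1$ has $z_j=0$ on $K'_j$ for every $j$.*

*Proof.* We use induction on the size of the forest. If some $j$ has $\mathcal I_j=\emptyset$ and $K'_j=\emptyset$, take $z_j=1$ and all other functions zero.

Otherwise, group the atoms with nonempty paths by their tree. Different trees use disjoint coordinates, so the conditions of some single group already have no common solution. Set $z_j=0$ outside this group.

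For each of the two values of the root coordinate of that tree, fix the value, delete the root, and apply the induction hypothesis to the group. Every path in the group contains the root, so the two solutions combine into one. ∎

*Proof of Theorem 1.2(b).* By Lemma 6.1, we may take $\mathcal I$ tree-like. Repeat the scheme a constant number of times, so that it errs with probability at most $2^{-m-3}$.

**The filters.** Draw $z$ uniformly from $\mathcal C_b$. For each row $x\in\psi(H_j)$, draw a uniform vector $u_j(x)\in\mathbb F_2^\ell$, and set
$$e_j(x)=\langle y_j(x),u_j(x)\rangle+z_j(x).$$
Filter $j$ is described by $\psi$, $u_j$ and $e_j$. It keeps a row $x\in\psi(H_j)$ when the inner product of its payload with $u_j(x)$ equals $e_j(x)$. It rejects all other rows. So it keeps exactly the rows with $z_j(x)=0$.

**The estimator distinguishes the two values of $b$.** If $b=1$, then $J=\emptyset$.

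If $b=0$, each $a\in G$ survives with probability at least $2^{-m}$, since survival is given by $m$ homogeneous linear conditions. Hence $|J|\ge2^{-m-1}|G|\ge T$ with probability at least $2^{-m-1}$. The estimator's views for $b=0$ and $b=1$ are therefore at total variation distance at least $2^{-m-3}$.

**It cannot do so without $\mathcal H$.** Condition on $\psi$, the random string and the parts. Consider the bits $\langle y_j(x),u_j(x)\rangle$ of the unrevealed rows of table $j$.

For a nonempty set $I$ of these rows, the squared bias of the sum of their bits, averaged over $u_j$, equals the collision probability of their payloads. This is at most $2^{-\ell|I|/2}$. By Parseval's identity and Cauchy–Schwarz, the expected distance of the bits from uniform, given $u_j$, is at most
$$\tfrac12\sqrt{(1+2^{-\ell/2})^N-1}\le N^{-1/4}.$$

Replace these bits by independent uniform bits, in all tables. This changes each view by at most $mN^{-1/4}$. After the replacement, the view depends on $z$ only through its restriction to the revealed rows.

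If $\mathcal H$ fails, adding the family from Lemma 6.4 is a bijection from $\mathcal C_0$ to $\mathcal C_1$ that preserves this restriction. The two views then have the same law. Consequently
$$\Pr[\mathcal H]\ge2^{-m-3}-2mN^{-1/4}\ge2^{-m-4}$$
for large $N$, and Lemma 6.3 applies. ∎

**Remark 6.5.** Bag semantics was used only to make $\mathcal I$ tree-like. Suppose $h$ is a nonnegative combination of step functions of a chain of connected sets. Then rounding its coefficients already gives a tree-like $\mathcal I$. So the cost of such a profile is a lower bound for counting under set semantics too.

## 7 Counting under Set Semantics

We prove Theorem 1.3. The idea is that a dense table can be replaced by a low-rank approximation, as in [11]. The estimator then need not see any complete output tuple.

Take the query
$$R_1(X_1)\wedge R_2(X_1,X_2)\wedge R_3(X_2,X_3)\wedge R_4(X_3,X_4)\wedge R_5(X_4).$$
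The statistics say that $|R_3|\le N=K^2$, that the other tables have at most $K$ rows, and that all degrees in $R_2$ and $R_4$ are at most 1.

**Sampling.** Let $\kappa=\log K$ and $h=\kappa(h^{X_1X_2}+h^{X_3X_4})$. Take $r=\kappa$ in every column, $\delta=\kappa$ in $R_3$, and $\delta=0$ elsewhere.

The terms of (3) for $R_1$, $R_3$ and $R_5$ sum to $4\kappa-\alpha(\mathbf X)\ge2\kappa$. So the cost is at least $2\kappa/3$, and Theorem 1.2(a) gives the bound $\Omega(K^{2/3})$.

**Counting.** We have $|J|=f^\top Eg$, where $E$ is the 0/1 matrix of the filtered $R_3$. The vectors $f$ and $g$ indicate the values reached through the filtered $R_1,R_2$ and $R_5,R_4$, respectively. Each has at most $K$ ones.

Discard the values whose degree in the unfiltered $R_3$ is below $\varepsilon K$. This changes the count by at most $2\varepsilon K^2$. After padding with zeros, $E$ is a $d\times d$ matrix with $d=\lceil K/\varepsilon\rceil$. The matrix $P=E/d$ has operator norm at most 1.

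For $q=\lceil\varepsilon^{-4}\rceil$ we have
$$\|(I-PP^\top)^qP\|\le\max_{0\le x\le1}x(1-x^2)^q\le\varepsilon^2.$$
Hence, up to an error of $O(\varepsilon K^2)$,
$$f^\top Eg=\sum_{i=1}^q(-1)^{i+1}\binom qi\,d\,f^\top(PP^\top)^iPg.$$

Put $F(b)=\sum_af(a)E(a,b)$ and $F'(a)=\sum_bE(a,b)g(b)$. Both lie in $[0,K]$. For independent uniform indices $b_1,a_1,\dots,b_i,a_i$,
$$d\,f^\top(PP^\top)^iPg=\mathbb E\big[F(b_1)\,E(a_1,b_1)E(a_1,b_2)\cdots E(a_i,b_i)\,F'(a_i)\big].$$
It therefore suffices to draw $O_\varepsilon(1)$ indices, to store the rows of $R_3$ among them, and to estimate $F$ and $F'$ at those indices to within $\varepsilon'K$. Here $\varepsilon'$ depends only on $\varepsilon$.

To estimate $F(b)$, sample the values of $X_1$ and of $X_2$ independently at rate $c/\sqrt K$, and store the following rows:

- $R_1$ stores the rows whose $X_1$-value is sampled.
- $R_2$ stores the rows whose $X_2$-value is sampled.
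- $R_3$ stores its remaining rows $(a,b)$ with $a$ sampled and $b$ drawn.

Each table stores $O_\varepsilon(c\sqrt K)$ rows in expectation. Since $R_2$ is a partial matching, each unit of $F(b)$ is observed independently with probability $c^2/K$. The rescaled count is unbiased and has variance at most $K^2/c^2$.

Treat $F'$ symmetrically. Taking $c$ large in terms of $\varepsilon$, capping the sizes by Markov's inequality, and rescaling $\varepsilon$ completes the proof. ∎

## 8 Conclusions

Single-column degree statistics determine, up to polylogarithmic factors, how much must be stored about each table to sample from a filtered join. Under bag semantics they determine the cost of estimating its size in the same way. One hash-based synopsis is optimal for all such statistics, and the hardest inputs are normal databases hidden among other rows.

Two questions remain open. The first is the cost of counting under set semantics, where Theorem 1.3 shows that a different formula is needed. The second is the cost under statistics conditioned on several columns, where the reduction to normal polymatroids no longer applies.
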